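\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{observation}{Observation}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EFk}{EF$k^{\pm}$}
\newcommand{\EFone}{EF1$^{\pm}$}
\newcommand{\rt}{\operatorname{right}}
\newcommand{\lf}{\operatorname{left}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sT}{\mathsf{T}}

\title{Envy-freeness up to added or removed items:\\ Boundedly many suffice for a prime-power number of agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under Aleksandrov's property \EFone, an envious agent leaves their own bundle alone and spoils the envied one. They either remove an item from it or add to it a copy of an item of their own. We ask how many such changes are needed when the valuations are arbitrary set functions. We prove that, if the number $n$ of agents is a prime power, the answer is bounded independently of the number $m$ of items: some complete and balanced allocation needs only $2^{\mathrm{poly}(n)}$ changes per pair of agents. This remains true however its bundles are assigned to the agents. The proof combines a Borsuk--Ulam type theorem with the theory of sharp thresholds. For every $n$, we give two weaker guarantees. First, $O(\sqrt{\lceil m/n\rceil\log n})$ changes suffice. Second, with generally good/bad items, one change suffices if $n-1$ bads may stay unallocated.
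\end{abstract}

\section{Introduction}

We consider $n$ agents who divide $m$ indivisible items. Their valuations are \emph{general}: each agent may attach any real number to any bundle. Envy cannot always be avoided, so it is usually measured by the number of items that must be changed, in a thought experiment, to make it disappear.

The best-known thought experiment \emph{removes} items. If agent $i$ envies agent $j$, we remove a good from the bundle of $j$ or a bad from the bundle of $i$. Aleksandrov \cite{aleksandrov} proposed to \emph{add} the bad to the bundle of $j$ instead, and called the resulting property \EFone. The envious agent is then compared at the value that they really receive, and only the envied bundle is changed. The two experiments agree for additive valuations. For general valuations, Aleksandrov treated two agents and identical agents, and left the case of three or more agents open.

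There is a more basic question than whether one change is enough. Let an allocation be \EFk{} if each envy can be eliminated by at most $k$ changes to the envied bundle, each of which removes an item or adds a copy of an item of the envious agent. With bundles of almost equal size, $k=2\lceil m/n\rceil$ is trivial, because we can replace the whole envied bundle by a copy of the envious agent's bundle.

\begin{quote}
\emph{Must $k$ grow with the number of items, or can it be bounded in terms of the number of agents alone?}
\end{quote}

We show that it can be so bounded whenever $n$ is a prime power. This covers $n=3,4,5,7,8,9,\ldots$ and needs no assumption on the valuations.

\section{Motivation}

Guarantees for removing say nothing about adding, even when all items are bads.

\begin{example}\label{ex:shifts}
Two workers share $m-1$ night shifts and one day shift. Both value a bundle at $-1$ if it contains all night shifts, and at $0$ otherwise. Give the night shifts to the first worker and the day shift to the second. Removing any one night shift ends the envy of the first worker. To end it by changing the other bundle, we must copy all $m-1$ night shifts.
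\end{example}

With two agents, a better allocation is easy to find.

\begin{observation}\label{obs:two}
With two agents and general valuations, some complete allocation needs at most one change.
\end{observation}

\begin{proof}
Go from $(\emptyset,[m])$ to $([m],\emptyset)$ by moving one item at a time. The difference $v_1(X)-v_1(Y)$ takes opposite values at the two ends. So there are neighbouring partitions $(X,Y)$ and $(X',Y')$ with $v_1(X)\le v_1(Y)$ and $v_1(X')\ge v_1(Y')$. If $v_1(X)\ge v_1(Y')$, use $(X,Y)$, where one change turns $Y$ into $Y'$. Otherwise use $(X',Y')$, where one change turns $X'$ into $X$. Agent 1 accepts either bundle up to one change, and agent 2 chooses first.
\end{proof}

This works because the decisive item belongs to one of the two agents being compared. With three agents, it may belong to the third, and then it cannot be copied. The same difficulty arises when one rounds a fair division of a cake or a necklace. Only a few items are cut, but each can have an unlimited effect, and each goes to a single agent.

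\section{Our contributions}

Table~\ref{tab:results} summarises the results.

\begin{itemize}
\item For a prime power $n$ and any $r$ general valuations, there is a balanced partition into $n$ bundles in which every valuation accepts every bundle up to $2^{\mathrm{poly}(n,r)}$ changes (Theorem~\ref{thm:main}). This is our main result.
\item Hence, for a prime power $n$, complete and balanced \EFk{} allocations exist with $k=2^{\mathrm{poly}(n)}$ (Corollary~\ref{cor:ef}). If all items are bads, adding alone suffices. If all are goods, it suffices to add copies to the envious agent's own bundle (Corollary~\ref{cor:add}).
\item For every $n$, we give two simpler results (Theorems~\ref{thm:sqrt} and~\ref{thm:partial}).
\end{itemize}

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
agents & items & unallocated & changes $k$ & result\\ \hline
prime power & arbitrary & none & $2^{\mathrm{poly}(n)}$ & Cor.~\ref{cor:ef}\\
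any $n$ & arbitrary & none & $O(\sqrt{\lceil m/n\rceil\log n})$ & Thm.~\ref{thm:sqrt}\\
any $n$ & generally good/bad & at most $n-1$ bads & $1$ & Thm.~\ref{thm:partial}\\ \hline
\end{tabular}
\caption{Existence of \EFk{} allocations.}\label{tab:results}
\end{table}

To our knowledge, no bound independent of $m$ was known for general valuations and any $n\ge3$. We do not decide whether $k=1$ always suffices.

\section{Related work}

Copied bads appear in work of Freeman et al.\ \cite{freeman} on equitability with additive valuations, and of Chen and Liu \cite{chen} on the leximin solution. Aleksandrov \cite{aleksandrov} defined \EFone{} for general valuations. In a different line of work, extra items or copies are really handed out \cite{akrami,bentert}. Our copies are only imagined.

Much more is known about removing. One removal suffices for monotone goods \cite{lipton}, and for generally good/bad items \cite{bhaskar}. For general valuations and a prime-power number of agents, Dupr\'e la Tour and Igarashi showed that one removal from each of the two bundles suffices (see \cite{cookson}). Cookson et al.\ \cite{cookson} obtained this with balanced bundles. These results change the envious agent's own bundle, and Example~\ref{ex:shifts} shows that such a guarantee gives no bound on our $k$. Cookson et al.\ also study exchanges between the two bundles, and prove that no fixed number of exchanges works for balanced allocations and all $n$.

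The closest work in method is by Dupr\'e la Tour and Fujii \cite{dupre} and Hollender et al.\ \cite{hollender}. They split a necklace so as to equalise multilinear extensions, and then round at random. For three or more bundles, their discrepancy bounds concern differences in value and assume bounded marginals. We use the necklace in the same way. Our analysis also borrows the principle that a monotone function either has a sharp threshold or is governed by small sets of coordinates \cite{russo,friedgut98,friedgut99,kllm}. The new ingredient is a random set of copyable items, chosen by a fixed-point condition so that this principle can be applied.

\section{Formal preliminaries}

\subsection{Model}

There are $n\ge2$ agents and a set $[m]$ of items. Agent $i$ has a valuation $v_i:2^{[m]}\to\R$. As in \cite{aleksandrov}, item $o$ is \emph{generally good} for $i$ if $v_i(B\cup\{o\})\ge v_i(B)$ for all bundles $B$, and \emph{generally bad} if the reverse inequality holds for all $B$. A problem has \emph{generally good/bad items} if every item is one or the other for every agent. Agents may disagree about which.

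An \emph{allocation} is a tuple $(A_1,\ldots,A_n)$ of disjoint bundles. It is \emph{complete} if they cover $[m]$, and \emph{balanced} if their sizes differ by at most one.

\subsection{Axiomatic properties}

\begin{definition}[\EFk]\label{def:efk}
An allocation is \EFk{} if, for all $i\ne j$, there are $S\subseteq A_j$ and $T\subseteq A_i$ with $|S|+|T|\le k$ and
\[
v_i(A_i)\ge v_i\big((A_j\setminus S)\cup T\big).
\]
\end{definition}

The definition in \cite{aleksandrov} also has sign tests: a removed item is strictly good, and an added item strictly bad, for $i$ with respect to $A_i$. We do not impose these tests. With generally good/bad items and non-zero marginals, they make no difference. Indeed, dropping the generally bad items from $S$ and the generally good items from $T$ cannot raise the right-hand side, and the remaining items pass the tests.

\subsection{A topological tool}

Let $n$ be a power of a prime $p$, and let $G$ be the elementary abelian $p$-group of order $n$. It acts on $W=\{w\in\R^G:\sum_b w_b=0\}$ by $(a\cdot w)_b=w_{b+a}$. The next lemma adds a Brouwer parameter to the Borsuk--Ulam type theorem of \"Ozaydin and Volovikov \cite{ozaydin,volovikov}.

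\begin{lemma}\label{lem:top}
Let $\theta\ge1$ and $D=(n-1)\theta$. Let $X$ be the join of $D+1$ copies of $G$, with the diagonal action, and let $C=[0,\frac12]^c$, with the trivial action. Let $\Phi:X\times C\to C$ be continuous and invariant, and let $\Psi:X\times C\to W^\theta$ be continuous and equivariant. Then $\Phi(\xi,\mu)=\mu$ and $\Psi(\xi,\mu)=0$ for some $(\xi,\mu)$.
\end{lemma}

\begin{proof}
We use cohomology modulo $p$. The representation $W^\theta$ has dimension $D$ and no non-zero fixed vector. Hence its Euler class in $H^D(BG)$ is non-zero; this is the standard fact behind \cite{ozaydin,volovikov}. The space $X$ is free and $(D-1)$-connected, so $H^D(BG)\to H^D(X/G)$ is injective. Thus the vector bundle $\eta=(X\times W^\theta)/G$ over $X/G$ has a non-zero Euler class.

Extend $\Phi$ and $\Psi$ to $C'=[-1,1]^c$ through the nearest-point map $C'\to C$. If the lemma fails, $(\Psi,\mu-\Phi)$ is a nowhere-zero section of $\eta\oplus\R^c$ over $(X/G)\times C'$. Its Euler class relative to $(X/G)\times\partial C'$ is then zero. On this boundary, the sections $(\lambda\Psi,\mu-\lambda\Phi)$ with $0\le\lambda\le1$ have no zero, since $\lambda\Phi$ lies in the interior of $C'$. So the relative class equals that of $(0,\mu)$. This is the cross product of the Euler class of $\eta$ with a generator of $H^c(C',\partial C')$, which is non-zero by the K\"unneth formula. We have a contradiction.
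\end{proof}

\subsection{An analytic tool}

A function $F$ of independent coordinates $x_1,x_2,\ldots$ on a finite probability space has the orthogonal Efron--Stein decomposition \cite[Section~8.3]{odonnell}
\[
F=\sum_U F_U,\qquad F_U=\sum_{S\subseteq U}(-1)^{|U\setminus S|}\,\E[F\mid x_S].
\]
We write $\|\cdot\|$ for the $L^2$ norm, call $\|F_U\|^2$ the \emph{weight} of $U$, and put $F^{\le\ell}=\sum_{|U|\le\ell}F_U$. The \emph{influence} of a coordinate is the total weight of the sets that contain it. For a $\{0,1\}$-valued $F$, it is half the probability that resampling the coordinate changes $F$.

The next lemma is a form of the global hypercontractivity of Keevash, Lifshitz, Long and Minzer \cite{kllm}. We include a proof for completeness.

\begin{lemma}\label{lem:hyper}
Let $|\varphi|\le1$. Suppose that $\E[\,|\varphi|\mid x_S]\le\gamma$ for every set $S$ of at most $\ell$ coordinates and every value of $x_S$. Then $\|\varphi^{\le\ell}\|^2\le 9^\ell\gamma^{1/3}\,\E|\varphi|$.
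\end{lemma}

\begin{proof}
Let $\E_j$ average over coordinate $j$. Put $L_SF=\prod_{j\in S}(1-\E_j)F=\sum_{U\supseteq S}F_U$ and $\sT F=\sum_U3^{-|U|}F_U$. We first show that every $F$ with values in a Euclidean space satisfies
\begin{equation}\label{eq:four}
\E|\sT F|^4\le\sum_S\E\Big[\big(\E[\,|L_SF|^2\mid x_S]\big)^2\Big].
\end{equation}
With one coordinate, write $F=a+Z$ with $a$ constant and $\E Z=0$. Using $2|a||Z|^3\le|a|^2|Z|^2+|Z|^4$, we get
\[
\E|a+Z/3|^4\le|a|^4+\tfrac23|a|^2\E|Z|^2+\tfrac4{27}|a|\E|Z|^3+\tfrac1{81}\E|Z|^4\le(\E|F|^2)^2+\E|Z|^4 .
\]
With more coordinates, let $\sT'$ be the operator $\sT$ on all coordinates but the first. The one-coordinate case gives
\[
\E|\sT F|^4\le\E\big[(\E_1|\sT'F|^2)^2\big]+\E|\sT'L_{\{1\}}F|^4 .
\]
In the first term, view $F$ as a function of the other coordinates whose values are functions of $x_1$, with the $L^2$ norm. Induction bounds this term by the summands of \eqref{eq:four} with $1\notin S$. Induction for each fixed $x_1$ bounds the second term by those with $1\in S$.

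Now take $F=\varphi^{\le\ell}$, so that only sets with $|S|\le\ell$ contribute. For fixed $x_S$, the function $L_SF$ is the part of $L_S\varphi$ of degree at most $\ell-|S|$. Also, $L_S\varphi$ is a signed sum of $2^{|S|}$ averages of restrictions of $\varphi$, each of norm at most $\sqrt\gamma$. Hence $\E[(L_SF)^2\mid x_S]\le4^\ell\gamma$. Since $\sum_S\|L_SF\|^2\le2^\ell\|F\|^2$, inequality \eqref{eq:four} gives $\E(\sT F)^4\le8^\ell\gamma\|F\|^2$. By H\"older's inequality,
\[
3^{-\ell}\|F\|^2\le\E[\varphi\cdot\sT F]\le\big(8^\ell\gamma\|F\|^2\big)^{1/4}(\E|\varphi|)^{3/4}.
\]
So $\|F\|^6\le648^\ell\gamma(\E|\varphi|)^3$, and $648<9^3$.
\end{proof}

\section{\EFk: a prime-power number of agents}

Our main result allows any number $r$ of valuations, and satisfies each of them with each bundle.

\begin{theorem}\label{thm:main}
For every prime power $n$ and every $r\ge1$, there is $K=K(n,r)=\exp(O(r^4n^{14}\log n))$ with the following property. For every $m$ and all $v_1,\ldots,v_r:2^{[m]}\to\R$, there are a balanced partition $(A_1,\ldots,A_n)$ of $[m]$ and sets $Q_a\subseteq A_a$ with $|Q_a|\le K$ such that, for all $i\in[r]$ and all $a\ne b$,
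\[
v_i(A_a)\ge v_i\big((A_b\setminus S)\cup T\big)\quad\text{for some }S\subseteq Q_b\text{ and }T\subseteq Q_a .
\]
\end{theorem}

Here is the plan. We group the items into blocks of size $n$ and give each bundle one item per block. Most blocks are divided according to a necklace splitting. The others form a small random \emph{pool}. They are divided uniformly at random, and only their items will be removed or copied. For each bundle, we define a Boolean test which says that it can be made the worst of all bundles. With probability at least one half, some bundle passes. It therefore suffices to make the $n$ tests agree almost always. Topology gives only a bounded number of equations for this purpose. So we choose the pool in such a way that each test essentially depends on a bounded number of blocks.

We use the following constants. None of them depends on $m$.
\begin{gather*}
\Gamma=rn^4,\qquad \varepsilon=\frac1{100rn^3},\qquad \ell=\frac{40\Gamma}{\varepsilon},\qquad d=\ell^2+\ell,\qquad \kappa=4n^2,\\
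\gamma=(\ell\,9^\ell)^{-3},\qquad \beta=\frac{\gamma}{2\kappa^{\ell+1}},\qquad N=\big\lceil(\ell\kappa^2/\beta)^\ell\big\rceil,\qquad \theta=rnN^3,\\
D=(n-1)\theta,\qquad \delta_j=\frac{2^{j-d}}{D}\quad(1\le j\le d),\qquad K=\frac{16\Gamma}{\delta_1}.
\end{gather*}
We have $\ell=4000r^2n^7$ and $\log K=O(\ell^2\log n)$, as stated in the theorem.

\subsection{States and comparisons}\label{sec:states}

Split the items into $q=\lceil m/n\rceil$ blocks of size $n$, filling the last block with dummy items that all valuations ignore. If each bundle gets one item per block, the partition of the real items is balanced. Index the bundles, and also the items of each block, by $G$. Put $f_i=-v_i$.

A \emph{state} gives each block $u$ a \emph{status}, which is one of the following:
\begin{itemize}
\item a \emph{label} $y\in G$;
\item a \emph{type} $(x,x',\lambda)$, where $x\ne x'$ are in $G$ and $\lambda\in\{\sL,\sR\}$ is a \emph{letter}.
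\end{itemize}
A \emph{right version} of bundle $b$ takes one item from each block. It takes item $y+b$ if the block has label $y$, item $x$ if it has type $(x,x',\sL)$, and either $x$ or $x'$ if it has type $(x,x',\sR)$. A \emph{left version} is defined in the same way with $\sL$ and $\sR$ exchanged. Let $\rt_i(b)$ and $\lf_i(b)$ be the largest values of $f_i$ on a right and on a left version of $b$. Define the \emph{comparisons} and the \emph{tests} by
\[
h_{ibc}=\mathbf 1\big[\rt_i(b)\ge\lf_i(c)\big],\qquad g_{ib}=\min_{c\in G}h_{ibc}.
\]
Let $H$ be the vector of all $rn^2$ comparisons. A block is \emph{pivotal} in a state if $H$ is not constant as the status of this block ranges over all labels and types. This depends only on the other blocks.

\begin{lemma}\label{lem:block}
Changing a letter from $\sL$ to $\sR$ never decreases a comparison. If block $u$ is pivotal, then for some $x\ne x'$, some comparison increases when the status of $u$ changes from $(x,x',\sL)$ to $(x,x',\sR)$.
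\end{lemma}

\begin{proof}
Fix $h=h_{ibc}$ and the statuses of all blocks but $u$. Let $\phi(x,x')$ be the value of $h$ when the right versions must take $x$ from $u$ and the left versions must take $x'$. A label $y$ gives $h=\phi(y+b,y+c)$. The types $(x,x',\sL)$ and $(x,x',\sR)$ give, respectively,
\[
\min\{\phi(x,x),\phi(x,x')\}\qquad\text{and}\qquad\max\{\phi(x,x),\phi(x',x)\}.
\]
This proves the first claim. If these two values agree for all $x\ne x'$, then
\[
\phi(x',x)\le\phi(x,x)\le\phi(x,x')\le\phi(x',x')\le\phi(x',x)
\]
for all $x\neq x'$. So $\phi$ is constant, and $h$ does not depend on the status of $u$.
\end{proof}

\subsection{Random states}

Let $X$ be as in Lemma~\ref{lem:top}. We draw a state from three independent sources, with parameters $\xi$, $\mu$ and $s$.

\paragraph{Labels.} A point $\xi\in X$ is a formal convex combination of group elements $a_0,\ldots,a_D$ with weights $\lambda_0,\ldots,\lambda_D$. Cut $[0,q]$ into consecutive intervals of lengths $q\lambda_0,\ldots,q\lambda_D$, and mark them $a_0,\ldots,a_D$. Independently, each block $u$ draws as its label $y_u$ the mark of a uniform point of $[u-1,u]$. A block is \emph{cut} if its label is not deterministic. At most $D$ blocks are cut.

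\paragraph{The pool.} For every set $T$ of blocks with $1\le|T|\le d$, create $\lceil\log_2(1/\delta_1)\rceil$ \emph{tickets}. Write $T_t$ for the set of ticket $t$. Independently, ticket $t$ is \emph{active} ($z_t=1$) with probability $\mu_t\in[0,\frac12]$, and inactive ($z_t=0$) otherwise. The \emph{pool} $Q$ is the union of the sets of the active tickets.

\paragraph{Types.} Let $s\in[\frac12,\frac34]$. Independently, each block $u$ draws a type $\omega_u$. It consists of a uniform ordered pair $x\ne x'$ and an independent letter, which is $\sR$ with probability $s$. There are at most $\kappa$ types, and each has probability at least $1/\kappa$. We couple all values of $s$ by giving each block a uniform number in $[0,1]$, and the letter $\sR$ when this number is at most $s$.

\medskip
For a set $V$ of blocks, let $H(V)$ be the value of $H$ in the state where each $u\in V$ has status $\omega_u$ and each $u\notin V$ has status $y_u$. Unless we say otherwise, comparisons, tests and pivotal blocks refer to $V=Q$. Define
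\begin{align*}
e_s(T)&=\Pr\nolimits_s[H(Q\cup T)\ne H(Q)], & p_s(u)&=\Pr\nolimits_s[u\in Q\text{ and }u\text{ is pivotal}],\\
w(s)&=\sum_t\mu_t\,|T_t|\,e_s(T_t), & P(s)&=\sum_{i,b,c}\E_s[h_{ibc}].
\end{align*}
A bar denotes the average over $s\in[\frac12,\frac34]$. We call $\bar e(T)$ the \emph{effect} of $T$.

Differentiate $P$ block by block, as in Russo's formula. By Lemma~\ref{lem:block}, all terms are non-negative, and each pivotal block of the pool contributes at least $1/(n(n-1))$. Since $0\le P\le rn^2$, we obtain
\begin{equation}\label{eq:russo}
\sum_u p_s(u)\le n^2P'(s),\qquad n^2\,\overline{P'}\le4\Gamma .
\end{equation}

\subsection{Choosing the labels and the pool}

Divide $[\frac12,\frac34]$ into $N$ equal intervals, and call their left ends \emph{grid points}. For each grid point $s_0$, fix an orthonormal basis, containing the constant $1$, for the functions of one type. Taking products gives an orthonormal basis $\mathcal B(s_0)$ for the functions of $\omega=(\omega_u)_u$.

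\begin{lemma}\label{lem:fixed}
There are $\xi$ and $\mu$ such that:
\begin{enumerate}
\item[(i)] $\bar e(T)\le\delta_{|T|}$ whenever $1\le|T|\le d$, and $\bar e(T_t)=\delta_{|T_t|}$ whenever $\mu_t>0$;
\item[(ii)] $|\E_{s_0}[(g_{ib}-g_{ic})\chi(\omega)]|\le2/N$ for all $i,b,c$, all grid points $s_0$ and all $\chi\in\mathcal B(s_0)$.
\end{enumerate}
\end{lemma}

\begin{proof}
All probabilities are continuous in $(\xi,\mu)$. Adding $a$ to all labels turns $h_{ibc}$ into $h_{i,b+a,c+a}$. So the effects are invariant under $G$. Let $\Phi_t$ be the point of $[0,\frac12]$ nearest to $\mu_t+\bar e(T_t)-\delta_{|T_t|}$.

Number the triples $(i,s_0,\chi)$ by $\nu=1,2,\ldots$. Let $c_\nu\in W$ be the orthogonal projection of the vector $(\E_{s_0}[g_{ib}\chi(\omega)])_{b\in G}$. It is equivariant. Bessel's inequality gives $\sum_\nu|c_\nu|^2\le rNn$, so at most $\theta$ of these vectors are longer than $1/N$. Put
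\[
c'_\nu=\max\{|c_\nu|-1/N,\,0\}\,c_\nu,\qquad \Psi=\Big(\sum_\nu\nu^{j}c'_\nu\Big)_{j=0}^{\theta-1}\in W^\theta .
\]
Lemma~\ref{lem:top} gives a point with $\Phi=\mu$ and $\Psi=0$. At most $\theta$ of the $c'_\nu$ are non-zero, and Vandermonde matrices are invertible. So all $c'_\nu$ vanish, which gives (ii).

If $\bar e(T_t)<\delta_{|T_t|}$, then $\Phi_t=\mu_t$ forces $\mu_t=0$. If $\bar e(T)>\delta_{|T|}$, it forces $\mu_t=\frac12$ for every ticket of $T$. But then $\bar e(T)\le\Pr[T\not\subseteq Q]\le\delta_1$, a contradiction. This gives (i).
\end{proof}

Fix these $\xi$ and $\mu$, and discard the tickets with $\mu_t=0$. Because $\delta_j$ doubles with $j$, every block of a remaining ticket is needed for half of its effect. This is the source of the factor $|T_t|$ in $w$, which will later let us ignore large tickets.

\begin{lemma}\label{lem:size}
We have $\bar w\le8\Gamma$ and $\E|Q|\le K/2$.
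\end{lemma}

\begin{proof}
Let $u\in T_t$, and consider the event $H(Q\cup T_t)\ne H(Q\cup(T_t\setminus\{u\}))$. By Lemma~\ref{lem:fixed}(i) and $\bar e(\emptyset)=0$, its average probability is at least
\[
\bar e(T_t)-\bar e(T_t\setminus\{u\})\ge\bar e(T_t)/2 .
\]
On this event $u\notin Q$, so all tickets containing $u$ are inactive. Activate $t$. This is an injective map on outcomes, and it multiplies probabilities by $\mu_t/(1-\mu_t)\ge\mu_t$. In the new outcome, $u$ is pivotal and $t$ is the only active ticket containing $u$. For fixed $u$, different tickets therefore give disjoint events. Hence $\sum_{t:\,u\in T_t}\mu_t\bar e(T_t)\le2\bar p(u)$. Summing over $u$ and using \eqref{eq:russo} gives $\bar w\le8\Gamma$. Finally, $\bar e(T_t)\ge\delta_1$ for all $t$, so $\E|Q|\le\sum_t\mu_t|T_t|\le8\Gamma/\delta_1=K/2$.
\end{proof}

\subsection{Choosing the letters}

We next choose $s$ away from all sharp thresholds.

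\begin{lemma}\label{lem:s}
There are $s\in[\frac12,\frac34]$ and a grid point $s_0$ with $|s-s_0|\le1/N$ such that:
\begin{enumerate}
\item[(a)] $\sum_up_s(u)+w(s)\le\varepsilon\ell$;
\item[(b)] $\sum_{u\text{ cut}}e_s(\{u\})\le\varepsilon$;
\item[(c)] the values of $H(Q)$ at $s_0$ and at $s$ differ with probability at most $\Gamma/N$;
\item[(d)] $e_s(T)\le\beta$ for every $T$ with $|T|\le d$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider the sum of non-negative terms
\[
Z(s)=n^2P'(s)+w(s)+\frac{\Gamma}{D\delta_1}\sum_{u\text{ cut}}e_s(\{u\}).
\]
By \eqref{eq:russo} and Lemmas~\ref{lem:fixed} and~\ref{lem:size}, its average is at most $13\Gamma$. So its average on one of the $N$ intervals, say $I$, is at most $13\Gamma$. Let $s_0$ be the left end of $I$. Choose $s$ in the middle third of $I$ with $Z(s)\le40\Gamma=\varepsilon\ell$. This gives (a). It also gives (b), because $40D\delta_1=80\cdot2^{-d}\le\varepsilon$.

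The function $P$ increases on $I$ by at most $13\Gamma/(4Nn^2)\le\Gamma/N$. Under the coupling, each comparison is non-decreasing in the parameter. So, with probability at least $1-\Gamma/N$, the vector $H(Q)$ is constant on $I$. This gives (c).

For (d), take $s^-$ in the first third of $I$ and $s^+$ in the last third. Suppose that $H(Q)$ is constant on $I$, and that some comparison differs between $Q\cup T$ and $Q$ at $s$. If its value for $Q\cup T$ is $1$, it also differs at $s^+$. If its value is $0$, it also differs at $s^-$. Hence $e_s(T)\le\Gamma/N+e_{s^-}(T)+e_{s^+}(T)$. Averaging over $s^-$ and $s^+$ gives
\[
e_s(T)\le\frac\Gamma N+3N\bar e(T)\le\frac\Gamma N+\frac{3N}{D}\le\frac{\ell}{N}\le\beta.\qedhere
\]
\end{proof}

From now on, probabilities refer to this $s$ unless marked otherwise.

\subsection{The tests agree}

Let $J=\{u:p_s(u)>\beta\}$. By Lemma~\ref{lem:s}(a), $|J|+1\le\ell/\beta$. We regard each test as a function of the independent coordinates $y_u$ (for cut $u$), $z_t$ and $\omega_u$. For any such function $F$, let $F^*$ be the sum of the components $F_U$ for which $U$ consists of at most $\ell$ coordinates, all of the form $\omega_u$ with $u\in J$.

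\begin{lemma}\label{lem:junta}
Every test $g$ satisfies $\|g-g^*\|^2\le5\varepsilon$.
\end{lemma}

\begin{proof}
Recall that $g$ is a function of $H(Q)$. The influence of $\omega_u$ is at most $p_s(u)$. The influence of $y_u$ is at most $e_s(\{u\})$, since $H(Q\cup\{u\})$ does not depend on $y_u$. For a ticket $t$, we have
\begin{equation}\label{eq:ticket}
(1-\mu_t)\Pr\big[g|_{z_t=1}\ne g|_{z_t=0}\big]\le e_s(T_t),
\end{equation}
so the influence of $z_t$ is at most $\mu_te_s(T_t)$.

Call a ticket \emph{small} if $|T_t|\le\ell$, and \emph{large} otherwise. Every set $U$ omitted from $g^*$ falls under one of five cases. We show that each case has total weight at most $\varepsilon$.

\emph{Case 1: $U$ contains a label.} This follows from Lemma~\ref{lem:s}(b).

\emph{Case 2: $U$ contains a large ticket.} The influences of the large tickets sum to at most $w(s)/\ell\le\varepsilon$.

\emph{Case 3: $U$ contains more than $\ell$ types and tickets in total.} The influences of all types and tickets sum to at most $\varepsilon\ell$, and this sum counts the weight of each such $U$ more than $\ell$ times.

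\emph{Case 4: $U$ consists of at most $\ell$ types and small tickets, and includes a ticket.} Let $g'$ be the conditional expectation of $g$ given the types and the small tickets. For a small ticket $t$, put $\varphi_t=g'|_{z_t=1}-g'|_{z_t=0}$. The sets in this case that contain $z_t$ have total weight at most $\mu_t(1-\mu_t)\|\varphi_t^{\le\ell}\|^2$.

Fix the values of at most $\ell$ coordinates of $\varphi_t$. Let $V$ be the union of the sets of the tickets fixed to be active. All these tickets are small, so $|V\cup T_t|\le\ell^2+\ell=d$. Forcing them to be active amounts to replacing $Q$ by $Q\cup V$. The other fixed values, together with $z_t=0$, form an event of probability at least $\kappa^{-\ell-1}$. So the conditional expectation of $|\varphi_t|$ is at most
\[
\kappa^{\ell+1}\Pr[H(Q\cup V\cup T_t)\ne H(Q\cup V)]\le\kappa^{\ell+1}\big(e_s(V\cup T_t)+e_s(V)\big)\le\gamma,
\]
by Lemma~\ref{lem:s}(d). Lemma~\ref{lem:hyper} gives $\|\varphi_t^{\le\ell}\|^2\le\E|\varphi_t|/\ell$. By \eqref{eq:ticket}, the total weight in this case is at most $\sum_t\mu_te_s(T_t)/\ell\le\varepsilon$.

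\emph{Case 5: $U$ consists of at most $\ell$ types, and includes some $\omega_u$ with $u\notin J$.} Let $g''=\E[g\mid\omega]$. For $u\notin J$, let $\varphi_u$ be $g''$ minus its average over $\omega_u$. Then $|\varphi_u|\le1$ and $\E|\varphi_u|\le p_s(u)\le\beta$. After fixing at most $\ell$ types, this expectation is at most $\kappa^\ell\beta\le\gamma$. By Lemma~\ref{lem:hyper}, the total weight in this case is at most $\sum_{u\notin J}\|\varphi_u^{\le\ell}\|^2\le\sum_up_s(u)/\ell\le\varepsilon$.
\end{proof}

\begin{lemma}\label{lem:agree}
For all $i,b,c$, we have $\Pr[g_{ib}\ne g_{ic}]\le21\varepsilon$.
\end{lemma}

\begin{proof}
Put $\Delta=g_{ib}-g_{ic}$. Let $S$ be a set of at most $\ell$ blocks, and let $\tau$ assign a type to each of them. The indicator $\mathbf 1[\omega_S=\tau]$ is a combination of at most $\kappa^\ell$ members of $\mathcal B(s_0)$, with coefficients of absolute value at most $1$. By Lemma~\ref{lem:fixed}(ii),
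\[
\big|\E_{s_0}[\Delta\,\mathbf 1[\omega_S=\tau]]\big|\le2\kappa^\ell/N .
\]
By Lemma~\ref{lem:s}(c) and $|s-s_0|\le1/N$, the integrand changes with probability at most $(\Gamma+\ell)/N\le\kappa^\ell/N$ when $s_0$ is replaced by $s$. So at $s$ the same expression is at most $4\kappa^\ell/N$. It follows that $|\E[\Delta\mid\omega_S]|\le4\kappa^{2\ell}/N$ everywhere.

Each component of $\Delta^*$ is a signed sum of at most $2^\ell$ such conditional expectations. There are at most $(|J|+1)^\ell\le(\ell/\beta)^\ell$ components. Thus
\[
\|\Delta^*\|^2\le(\ell/\beta)^\ell\cdot\frac{16\cdot4^\ell\kappa^{4\ell}}{N^2}\le16(4\beta/\ell)^\ell\le\varepsilon .
\]
Lemma~\ref{lem:junta} gives $\|\Delta-\Delta^*\|^2\le20\varepsilon$. By orthogonality, $\Pr[\Delta\ne0]=\|\Delta\|^2\le21\varepsilon$.
\end{proof}

\subsection{The allocation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Draw the labels and the pool as above. Independently, draw a uniform permutation $\pi_u$ of $G$ for each block $u$. Bundle $A_a$ takes item $\pi_u(a)$ from each block $u\in Q$, and item $y_u+a$ from each other block. Let $Q_a$ consist of its items from the blocks in $Q$.

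Fix $i$ and $a\ne b$. Say that $(i,a,b)$ \emph{fails} if no $S\subseteq Q_b$ and $T\subseteq Q_a$ satisfy the inequality of the theorem. Give each block $u$ the type $(\pi_u(a),\pi_u(b),\lambda_u)$, with a new independent letter $\lambda_u$ that is $\sR$ with probability $s$. The resulting state has exactly the distribution studied above. We make two observations.

First, if $(i,a,b)$ fails, then $g_{ib}=0$ for every choice of letters. Indeed, $A_a$ is a left version of $a$, and every right version of $b$ has the form $(A_b\setminus S)\cup T$ with $S\subseteq Q_b$ and $T\subseteq Q_a$. So failure gives $\rt_i(b)<f_i(A_a)\le\lf_i(a)$.

Second, given the labels, the pool and the permutations, the event
\[
\max_c\rt_i(c)\ge\max_c\lf_i(c)
\]
has probability at least $\frac12$. For unbiased letters, this holds because reversing all letters exchanges the two sides. It then holds for $s\ge\frac12$, because changing $\sL$ to $\sR$ preserves the event. On this event, $g_{ic}=1$ for a bundle $c$ that maximises $\rt_i(c)$.

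Together with Lemma~\ref{lem:agree}, these observations give
\[
\tfrac12\Pr[(i,a,b)\text{ fails}]\le\sum_c\Pr[g_{ib}\ne g_{ic}]\le21n\varepsilon .
\]
So some triple fails with probability at most $42rn^3\varepsilon<\frac12$. By Lemma~\ref{lem:size} and Markov's inequality, $\Pr[|Q|>K]\le\frac12$. Hence there is an outcome with $|Q|\le K$ in which no triple fails. Deleting the dummy items completes the proof.
\end{proof}

Taking $r=n$ answers our question for prime powers.

\begin{corollary}\label{cor:ef}
With a prime-power number $n$ of agents and general valuations, there is a complete and balanced \EFk{} allocation with $k=2K(n,n)=\exp(O(n^{18}\log n))$. It stays \EFk{} under every reassignment of its bundles.
\end{corollary}

In the monotone cases, nothing has to be removed.

\begin{corollary}\label{cor:add}
Let $n$ be a prime power and $K=K(n,n)$.
\begin{enumerate}
\item If all items are generally bad for all agents, there is a complete and balanced allocation such that, for all $i\ne j$, some $T\subseteq A_i$ with $|T|\le K$ has $v_i(A_i)\ge v_i(A_j\cup T)$.
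\item If all items are generally good for all agents, there is a complete and balanced allocation such that, for all $i\ne j$, some $T\subseteq A_j$ with $|T|\le K$ has $v_i(A_i\cup T)\ge v_i(A_j)$.
\end{enumerate}
\end{corollary}

\begin{proof}
With bads, $v_i((A_b\setminus S)\cup T)\ge v_i(A_b\cup T)$, so we may take $S=\emptyset$ in Theorem~\ref{thm:main}. The first claim is the case $(a,b)=(i,j)$. For the second, apply the same argument to $-v_1,\ldots,-v_n$ and take $(a,b)=(j,i)$.
\end{proof}

\section{\EFk: any number of agents}

For general $n$, we either let $k$ depend on $m$ or leave a few bads unallocated.

\subsection{Problems with arbitrary items}

Concentration of measure already improves on the trivial bound when the bundles are large.

\begin{theorem}\label{thm:sqrt}
With any number $n$ of agents and general valuations, there is a complete and balanced \EFk{} allocation with $k\le\sqrt{8\lceil m/n\rceil\ln(2n^2)}$.
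\end{theorem}

\begin{proof}
Form $q$ blocks as in Section~\ref{sec:states}, and divide each by an independent uniform permutation. Fix $i\ne j$. Condition on the unordered pair of items that $i$ and $j$ receive from each block. The bundles with one item from each pair form a cube $\{0,1\}^q$, and each of $A_i$ and $A_j$ is uniform on it.

Put $\alpha=1/(2n^2)$ and $\lambda=\sqrt{(q/2)\ln(1/\alpha)}$. Let $\tau$ be the least value such that $\mathcal F=\{B:v_i(B)\le\tau\}$ has measure at least $\alpha$ in the cube. Then $\Pr[v_i(A_i)<\tau]<\alpha$. Let $\rho$ be the distance in the cube from $A_j$ to $\mathcal F$. By McDiarmid's inequality \cite{mcdiarmid}, each one-sided deviation of $\rho$ from its mean by $x$ or more has probability at most $e^{-2x^2/q}$. Since $\Pr[\rho=0]\ge\alpha$, we get $\E\rho\le\lambda$, and then $\Pr[\rho>2\lambda]\le\alpha$.

Each step in the cube is one removal and one addition. So $4\lambda$ changes suffice for $(i,j)$ with probability at least $1-2\alpha$. A union bound over the $n(n-1)$ pairs completes the proof.
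\end{proof}

\subsection{Problems with generally good/bad items}

The next proof adapts the two-phase algorithm of Bhaskar et al.\ \cite{bhaskar}. The difference is that agents receive their next bad before they choose a bundle.

\begin{theorem}\label{thm:partial}
With any number $n$ of agents and generally good/bad items, there is an allocation that satisfies Definition~\ref{def:efk} with $k=1$ and leaves at most $n-1$ items unallocated. These items are generally bad for all agents.
\end{theorem}

\begin{proof}
Call an item a \emph{common bad} if it is generally bad for everyone. We first allocate the other items, keeping each envy removable by deleting one item from the envied bundle. Given such an item $o$, rotate bundles along envy cycles until none is left. This preserves the property, as no agent is worse off. Among the agents for whom $o$ is generally good, one is not envied by any of the others. Give $o$ to this agent, who is not made worse off. An agent for whom $o$ is generally good can delete $o$. Any other agent regards $o$ as a bad, and can make the same change as before, if any.

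While at least $n$ common bads remain, offer a different one, $o_i$, to each agent $i$. Let $i$ point to an agent $j$ maximising $v_i(A_j\cup\{o_i\})$, where $j=i$ is allowed. Take a cycle of pointers. Each agent $i$ on it receives the bundle they point to, together with $o_i$. The other offered items stay unallocated.

Each new bundle $B'$ is an old bundle $B$ with at most one more common bad. An agent $i$ on the cycle values their new bundle at least at $v_i(B\cup\{o_i\})\ge v_i(B'\cup\{o_i\})$, so copying $o_i$ ends any envy. An agent outside the cycle keeps their bundle, and their old changes still work. Each round allocates at least one item, so the process stops with fewer than $n$ items left.
\end{proof}

\section{Discussion}

The bound in Theorem~\ref{thm:main} cannot be an absolute constant. For every $n\ge2$, there are $r$ additive valuations with item values in $\{0,1\}$ such that, in every partition into $n$ bundles, two bundles differ by $\Omega(\sqrt r)$ for some valuation \cite{manurangsi}. Hence $K(n,r)=\Omega(\sqrt r)$. This argument needs every valuation to accept every bundle. When agents need only accept their own bundles, we have no lower bound beyond $k\ge1$. We have not tried to optimise the exponent in our upper bound.

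The stronger form has a further use. If the bundles of Corollary~\ref{cor:ef} are assigned uniformly at random, all agents face the same lottery. The result is exactly envy-free ex ante and \EFk{} ex post.

The prime-power assumption enters only through Lemma~\ref{lem:top}. For general valuations and other values of $n$, starting with $n=6$, we do not know a bound on $k$ that is independent of $m$. The proof of Theorem~\ref{thm:main} also gives no efficient algorithm.

\section{Conclusion}

We asked how many changes to the envied bundle are needed when added items must be copied from the envious agent. For a prime-power number of agents and general valuations, a number depending only on $n$ suffices, even for complete and balanced allocations. For every $n$, we gave a bound that grows like $\sqrt m$, and showed that one change suffices for generally good/bad items if $n-1$ bads may be left out. The main remaining questions are whether the prime-power assumption can be dropped and whether $k$ must grow with $n$.

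\end{document}
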